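\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\GST}{\mathrm{GST}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corollary}[theorem]{\sc Corollary}

\title[Influence and Stable Independence]{Influence and Stable Independence in Symmetric N-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steel and Taylor, and then Molitor, studied symmetric games in which $n$ fair coins influence $n$ effects that are nevertheless pairwise independent. We ask when independence survives a change in the distribution of the causes. In our games, $n$ players choose independently among $q$ actions with a common distribution, and their finitely-valued effects are independent given all the actions. A property is \emph{stable} if it holds for a set of distributions lying in no algebraic hypersurface.
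We prove that the effects are stably $\min(n,2q)$-wise independent if and only if the game only reshuffles the outcome laws of a game without interaction. This fails for $\min(n-1,2q-2)$-wise independence whenever $n\geq3$, so the threshold is determined to within one. We determine it exactly when $n<q(2q-1)$. The highest order of stable independence compatible with a nonlinear average response is, up to constant factors, $\min(q,\sqrt n)$. Finally, for $n\geq 3$, if each single cause stably screens off each pair of effects, then no player influences another.
\end{abstract}

\maketitle

\section{Introduction}
In this paper we ask when influence in a symmetric $n$-player game must show itself as statistical dependence. Let $n,q\geq2$. The causes $C_1,\dots,C_n$ are the actions of the players, drawn independently from a common distribution $\nu$ on $[q]=\{1,\dots,q\}$. The \emph{type} of a profile of actions is $\tau=(\tau_1,\dots,\tau_q)$, where $\tau_a$ counts the players who choose $a$. The effects $E_1,\dots,E_n$ take values in a finite set. Given all the causes they are independent, and $E_i$ has a law $K(C_i,\tau)$. We call any such $K$ a \emph{game}. A cause $C_i$ \emph{influences} $E_j$ if the law of $E_j$ differs between two profiles that differ only in $C_i$. A game has \emph{influence} if this holds for all $i$ and $j$. A cause \emph{screens off} two effects if they are independent given that cause.

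Sober and Steel \cite{sober} proved no-go theorems which say that, under hypotheses such as ordinal invariance, an incomplete cause cannot screen off the effects it influences. Their three-player tequila game shows that some hypothesis is needed. Steel and Taylor \cite{taylor} generalized this game by taking $q=2$, $\nu=(\frac12,\frac12)$ and dichotomous effects whose probabilities depend only on the number of matching players. They showed that the space $\GST_n$ of such games with both influence and screening-off is infinite for $n\geq3$ and connected for $n\geq8$. Molitor \cite{molitor} proved connectedness for $n=5,6,7$; see also \cite{mst}. Molitor also proposed the model for cheater genotypes and for commuters. In those settings $\nu$ changes while the game stays fixed, and this suggests the following notion.

We say that a property of a game holds \emph{stably} if it holds for a set of strictly positive distributions $\nu$ that lies in no algebraic hypersurface of the simplex. Any set of positive measure will do, and for $q=2$ so will any infinite set. Let $K_a$ be the law of an effect when every player chooses $a$. We call a game a \emph{reshuffle} if, at every profile $(c_1,\dots,c_n)$, the list of laws $K(c_1,\tau),\dots,K(c_n,\tau)$ is a permutation of $K_{c_1},\dots,K_{c_n}$. For $q=2$ this means that a player choosing $a$ always receives $K_a$, except that the two groups may trade laws when they have the same size.

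\begin{theorem}\label{main}
Let $k=\min(n,2q)$. The following are equivalent for every game.
\begin{enumerate}
\item[(i)] The effects are stably $k$-wise independent.
\item[(ii)] The effects are mutually independent for every $\nu$.
\item[(iii)] The game is a reshuffle.
\end{enumerate}
If $n<q(2q-1)$, the same holds with $k=\min(n,2q-1)$. On the other hand, for all $n\geq3$ and $q\geq2$ there is a game with influence, not a reshuffle, whose effects are $\min(n-1,2q-2)$-wise independent for every $\nu$.
\end{theorem}

Thus the number of effects needed to expose interaction is bounded in terms of the number of actions, however many players there are. We do not settle the one remaining order, $k=2q-1$ with $n\geq q(2q-1)$.

In a reshuffle, the law of $E_1$ is an affine function of $\nu$. We say that a game has \emph{nonlinear response} if this law is not affine. Most of the work goes into the next theorem, which shows that nonlinear response meets a second barrier, at order $\sqrt n$, no matter how many actions are available.

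\begin{theorem}\label{nonlinear}
Let $2\leq k\leq n$. If a game with nonlinear response has stably $k$-wise independent effects, then $k\leq 2q-1$ and $k(k+1)\leq2n$. Conversely, if $k\leq q$ and $k^2\leq n$, then some game with influence and nonlinear response has $k$-wise independent effects for every $\nu$.
\end{theorem}

For the conditional notion of independence used in \cite{molitor,sober,taylor}, pairs of effects are enough and even reshuffling is excluded.

\begin{theorem}\label{screen}
Let $n\geq3$. Each cause screens off each pair of effects stably if and only if $K(a,\tau)=K_a$ whenever $\tau_a\geq1$.
\end{theorem}

Two earlier lines of work also show that independence in the presence of influence is exceptional. Meek \cite{meek} and Boeken, Forr\'e and Mooij \cite{boeken} take the mechanism to be generic, whereas ours is arbitrary. Garrabrant \cite{garrabrant} and Mayer \cite{mayer} fix the mechanism and characterize the independences that hold for all product distributions, so that each cause varies separately. We vary only the $q-1$ parameters that the players share, and the examples in Theorems \ref{main} and \ref{nonlinear} show that the answer is different. The number $2q-1$ is familiar from the identifiability of mixtures \cite{teicher}, and the same moment argument finishes our proof once the response is known to be affine.

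\section{Background Information}
We first replace laws by numbers. A \emph{rule} assigns a real number $x_a(\tau)$ to each type $\tau$ and each action $a$ with $\tau_a\geq1$. Put
\[X_i=x_{C_i}(\tau),\qquad \mu(\nu)=\EE_\nu X_1 .\]
Let $\phi_a$ be the value of $x_a$ when all players choose $a$, and let $L(\nu)=\sum_a\phi_a\nu_a$. This is the affine function that agrees with $\mu$ at the vertices of the simplex. For $k\leq n$, we call the rule \emph{$k$-stable} if
\begin{equation}\label{stable}
\EE_\nu[X_1\cdots X_j]=\mu(\nu)^j\qquad\text{for all $j\leq k$ and all $\nu$.}
\end{equation}
This property is preserved by the substitutions $x\mapsto\alpha x+\beta$ and by restriction to a subset of the actions.

A game and a real function $f$ on the outcomes give the rule $X_i=\EE[f(E_i)\mid C_1,\dots,C_n]$. Both sides of \eqref{stable} are polynomials in $\nu$, so stable $k$-wise independence makes every such rule $k$-stable. Conversely, a $k$-stable rule with values in $[0,1]$ defines a game whose dichotomous effects are $k$-wise independent for every $\nu$.

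We write $(z)_i=z(z-1)\cdots(z-i+1)$. For a function $Y$ on types, let
\[\widehat Y(\nu)=\sum_\tau\binom n\tau Y(\tau)\,\nu^\tau .\]
This form of degree $n$ equals $\EE_\nu Y$ on the simplex. The next lemma is standard in unbiased estimation; compare \cite{halmos}.

\begin{lemma}\label{dictionary}
The map $Y\mapsto\EE_\nu Y$ is a bijection from functions on types to polynomials of degree at most $n$ on the simplex. Moreover:
\begin{enumerate}
\item[(a)] for $|\alpha|\leq n$, the monomial $\nu^\alpha$ corresponds to $\prod_a(\tau_a)_{\alpha_a}/(n)_{|\alpha|}$;
\item[(b)] $\nu_a^l$ divides $\widehat Y$ if and only if $Y(\tau)=0$ whenever $\tau_a<l$;
\item[(c)] a polynomial in $\tau$ of degree at most $n$ that vanishes at every type vanishes on the hyperplane $\sum_a\tau_a=n$.
\end{enumerate}
\end{lemma}
\begin{proof}
A polynomial of degree at most $n$ on the simplex is the restriction of exactly one form of degree $n$. This gives the bijection, and (b) is read off from the definition of $\widehat Y$. Part (a) is the formula for multinomial factorial moments. By (a), polynomials of degree at most $n$ on the hyperplane restrict onto all functions on types. The two spaces have the same dimension, which gives (c).
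\end{proof}

Define functions of the type by
\[\prod_{i=1}^n(1+tX_i)=\sum_{j=0}^ne_j(\tau)t^j,\qquad U_j=e_j\Big/\binom nj .\]
By symmetry $\EE_\nu U_j=\EE_\nu[X_1\cdots X_j]$. Hence for a $k$-stable rule, $\mu$ determines $e_1,\dots,e_k$ at every type.

\begin{lemma}\label{gap}
If $1\leq j<n$ and $e_j=e_{j+1}=0$ at some type, then fewer than $j$ of the $X_i$ are nonzero there.
\end{lemma}
\begin{proof}
The polynomial $F(t)=\prod_i(1+tX_i)$ has only real zeros. By Rolle's theorem, a multiple zero of the derivative of a nonconstant real-rooted polynomial is a multiple zero of the polynomial itself. If $\deg F\geq j$, then $F^{(j)}$ is a nonzero polynomial with a multiple zero at $0$. Descending through the derivatives gives $F(0)=0$, which is false.
\end{proof}

\begin{lemma}\label{affine}
Suppose that a rule is $k$-stable with $k\geq\min(n,2q-1)$ and that $\mu$ is affine. Then at every profile $(X_1,\dots,X_n)$ is a permutation of $(\phi_{C_1},\dots,\phi_{C_n})$.
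\end{lemma}
\begin{proof}
We have $\mu=L$, and the rule $x_a(\tau)=\phi_a$ is $k$-stable with the same mean. So the two lists have the same $e_1,\dots,e_k$. If $k=n$, we are done. Otherwise they have the same power sums of orders $0,\dots,2q-1$. Together they contain at most $2q$ distinct numbers, so by the Vandermonde determinant every number has the same multiplicity in both.
\end{proof}

It remains to understand rules for which $\mu$ is not affine. Call a rule on $m\geq2$ actions \emph{critical} if $\mu$ is not affine but is affine on every proper face of the simplex. Every rule with non-affine $\mu$ restricts to a critical rule on a minimal face.

Consider a $k$-stable critical rule, and let $d$ be the degree of $\mu$ on the simplex. Let $P\neq0$ be the form of degree $d$ that equals $\mu-L$ there. It vanishes on the boundary, so it is divisible by $\nu_1\cdots\nu_m$. Also $\mu^k$ has degree at most $n$ by \eqref{stable}. Therefore
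\begin{equation}\label{degrees}
m\leq d,\qquad kd\leq n,
\end{equation}
and with $\Sigma=\nu_1+\dots+\nu_m$,
\begin{equation}\label{forms}
\widehat U_j=(L\Sigma^{d-1}+P)^j\,\Sigma^{n-jd}\qquad(j\leq k).
\end{equation}

In the next three sections we show, case by case, that no critical rule on $m$ actions is $2m$-stable. In each case, the fact that players with the same action have the same value gives a relation among the $e_j$. The bound \eqref{degrees} turns that relation into a polynomial identity, which we then contradict.

\section{The case of two actions}
\begin{lemma}\label{two}
No critical rule on two actions is $4$-stable.
\end{lemma}
\begin{proof}
Suppose that one is, so that $d\geq2$ and $n\geq4d$. Write $r=\nu_1$ and $s=\tau_1$, and let $\gamma$ be the leading coefficient of $\mu(r)$. By Lemma \ref{dictionary}, for $j\leq4$ the function $U_j$ is a polynomial in $s$ with leading term $\gamma^js^{jd}/(n)_{jd}$. Put
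\[V_j=\sum_{i=0}^j\binom ji(-U_1)^{j-i}U_i .\]
Then $\binom njV_j$ is the $j$th elementary symmetric function of the centered values $X_i-U_1$. By Newton's identities, the averages of their squares and of their fourth powers are
\[v=-(n-1)V_2,\qquad w=\frac{n(n-1)^2}{2}V_2^2-\frac{(n-1)(n-2)(n-3)}{6}V_4 .\]
These are polynomials in $s$ of degrees at most $2d$ and $4d$.

For $0<s<n$, set $\theta=s(n-s)/n^2$ and $D=x_1(\tau)-x_2(\tau)$. Then $v=\theta D^2$ and $w=\theta(1-3\theta)D^4$. Hence the polynomial
\[s(n-s)(w+3v^2)-n^2v^2\]
vanishes at $s=1,\dots,n-1$. It has zeros of order at least two at $s=0$ and $s=n$, where $v=w=0$. This makes $n+3$ zeros, while its degree is at most $4d+2\leq n+2$. So it is the zero polynomial, and the coefficient of $s^{4d}$ in $w+3v^2$ vanishes. With $R_j=((n)_d)^j/(n)_{jd}$, so that $R_2>1$, this says
\begin{equation}\label{kurtosis}
\frac{R_4-4R_3+6R_2-3}{(R_2-1)^2}=\frac{3(n-1)(n+6)}{(n-2)(n-3)}=3+\frac{30n-36}{(n-2)(n-3)} .
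\end{equation}

We show that the left side is larger. For $0\leq j\leq3$,
\[\lambda(j):=\log\frac{R_{j+1}}{R_j}=-\sum_{i=0}^{d-1}\log\Big(1-\frac{jd}{n-i}\Big)\]
is a convergent power series in $j$ with nonnegative coefficients and no constant term. Thus $\lambda(2)\geq2\lambda(1)$ and $\lambda(3)\geq3\lambda(2)-3\lambda(1)$. Writing $R_2=\xi$ and $R_3=\xi^3\eta$, we get $\eta\geq1$ and $R_4\geq\xi^6\eta^4$. Since $\xi^6\eta^4-4\xi^3\eta$ increases with $\eta\geq1$, the left side of \eqref{kurtosis} is at least
\[\frac{\xi^6-4\xi^3+6\xi-3}{(\xi-1)^2}=\xi^4+2\xi^3+3\xi^2-3\geq3+16(\xi-1).\]
Finally $d\geq2$ gives $\xi\geq\frac{n(n-1)}{(n-2)(n-3)}$, so $16(\xi-1)\geq\frac{64n-96}{(n-2)(n-3)}$. As $64n-96>30n-36$, this contradicts \eqref{kurtosis}.
\end{proof}

\section{The case of equal $\phi_a$}
\begin{lemma}\label{equal}
No critical rule on $m\geq3$ actions with $\phi_1=\dots=\phi_m$ is $5$-stable.
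\end{lemma}
\begin{proof}
Suppose that one is. After subtracting a constant, $L=0$ and $\widehat U_j=P^j\Sigma^{n-jd}$ for $j\leq5$.

We first find a variable that divides $P$ exactly once. Take a type with $e_1\neq0$ for which $\tau_1$ is least. By Lemma \ref{dictionary}(b), $\tau_1\geq1$ and $\nu_1^{\tau_1}$ divides $P$, so $e_2=e_3=0$ at this type. By Lemma \ref{gap}, exactly one player has a nonzero value. That player must be alone in choosing some action $a$. Hence $\tau_a=1$ and $e_1(\tau)\neq0$, so $\nu_a^2$ does not divide $P$. We relabel so that $a=1$.

Next we claim that for $j=2,3$,
\begin{equation}\label{slab}
2j\,e_2=(j-1)e_1^2\qquad\text{at every type with }\tau_1=j.
\end{equation}
At such types $e_{j+1}=e_{j+2}=0$, so at most $j$ players have nonzero values. Suppose also that $\tau_b\geq j$ for all $b$. Then either all values are zero, or exactly $j$ players share one nonzero value. In both cases \eqref{slab} holds. The types just considered form a translate of the set of types of $n-jm$ players with $m-1$ actions, and $n-jm\geq5d-3m\geq2d$. Both sides of \eqref{slab} are polynomials in $\tau$ of degree at most $2d$, so Lemma \ref{dictionary}(c) proves the claim.

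Now put $\nu_1=z$ and $\nu_2+\dots+\nu_m=1$, and expand
\[P/(1+z)^d=zf+z^2h+O(z^3).\]
Here $f$ is a nonzero form in $\nu_2,\dots,\nu_m$. Write $f=\nu_2^lf_0$, where $l\geq1$ and $\nu_2$ does not divide $f_0$. The coefficient of $z^j$ in $\widehat U_i=(1+z)^n(zf+z^2h+\cdots)^i$ is
\[A_{ij}=\sum_{\tau_1=j}\binom n\tau U_i(\tau)\,\nu_2^{\tau_2}\cdots\nu_m^{\tau_m},\]
and we find
\[A_{12}=nf+h,\qquad A_{22}=f^2,\qquad A_{23}=nf^2+2fh=2fA_{12}-nf^2 .\]
The second equation shows that $U_2=0$ when $\tau_1=2$ and $\tau_2<2l$. By \eqref{slab}, $U_1=0$ at these types as well, so $\nu_2^{2l}$ divides $A_{12}$. Therefore
\[A_{23}=\nu_2^{2l}\big(-nf_0^2+O(\nu_2^l)\big),\]
which is negative at some point with $\nu_2,\dots,\nu_m\geq0$. But \eqref{slab} with $j=3$ gives $U_2\geq0$ whenever $\tau_1=3$. So $A_{23}\geq0$ at all such points, a contradiction.
\end{proof}

\section{The case of unequal $\phi_a$}
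In this section we use a determinant that vanishes when the $X_i$ take at most $m$ distinct values. For a power series $F(t)=\sum e_jt^j$, consider the linear map
\begin{equation}\label{map}
(A,B)\longmapsto AF'+B\,(nF-tF')\pmod{t^{2m}}
\end{equation}
on pairs of polynomials of degree less than $m$. Let $\Delta(F)$ be its determinant in the monomial bases. The entries of this $2m\times2m$ matrix are $(i-b+1)e_{i-b+1}$ and $(n-i+b)e_{i-b}$, where $0\leq i<2m$, $0\leq b<m$ and $e_j=0$ for $j<0$. So $\Delta(F)$ depends only on $e_0,\dots,e_{2m}$, and adding up indices gives
\begin{equation}\label{scaling}
\Delta\big(cF(\lambda t)\big)=c^{2m}\lambda^{m(m+1)}\Delta(F).
\end{equation}

\begin{lemma}\label{kernel}
If $F=\prod_i(1+tX_i)$ at a type that uses $m'\leq m$ actions, then the kernel of \eqref{map} has dimension at least $m-m'+1$.
\end{lemma}
\begin{proof}
Let $Q=\prod_a(1+tx_a)^{\tau_a-1}$, the product being over the actions in use. Since
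\[F'=F\sum_a\frac{\tau_ax_a}{1+tx_a},\qquad nF-tF'=F\sum_a\frac{\tau_a}{1+tx_a},\]
we have $F'=QG_1$ and $nF-tF'=QG_2$, where $\deg G_1,\deg G_2<m'$ and $G_2(0)=n$. The pairs $t^i(G_2,-G_1)$ with $0\leq i\leq m-m'$ are independent and lie in the kernel.
\end{proof}

We also need a series for which $\Delta$ does not vanish. For integers $a$ and $b\geq2m$, define
\[W_{a,b}(t)=\sum_{i=0}^{2m-1}\frac{(a)_i}{(b)_i}\frac{t^i}{i!} .\]
The proof below follows the classical derivation of Gauss's continued fraction for confluent hypergeometric series \cite{wall}.

\begin{lemma}\label{hyper}
If $M$ is an integer with $4m\leq M\leq n-2$, then $\Delta(tW_{n-1,M})\neq0$.
\end{lemma}
\begin{proof}
Comparing coefficients gives, modulo $t^{2m}$,
\begin{align*}
W_{a,b}-W_{a,b-1}&\equiv\frac{-a}{b(b-1)}\,tW_{a-1,b-2},\\
W_{a,b}-W_{a-1,b-1}&\equiv\frac{b-a}{b(b-1)}\,tW_{a-1,b-2}.
\end{align*}
Put $f_l=W_{n-2-\lfloor l/2\rfloor,\,M-l}$ for $0\leq l\leq2m$. Then $f_l(0)=1$, and $f_l-f_{l+1}\equiv\lambda_ltf_{l+2}$ for $l\leq 2m-2$. The numerator of $\lambda_l$ is $-(n-2-i)$ when $l=2i$, and $M-n+1-i$ when $l=2i+1$. So every $\lambda_l$ is nonzero.

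We claim that, for $p=2m-2-l\geq0$, the conditions
\begin{equation}\label{pade}
Af_l+Bf_{l+1}\equiv0\pmod{t^p},\qquad\deg A<\lfloor p/2\rfloor,\quad\deg B<\lceil p/2\rceil
\end{equation}
force $A=B=0$. This is trivial for $p=0$. For $p>0$, the congruence reads $(A+B)f_{l+1}+\lambda_ltAf_{l+2}\equiv0$. So $t$ divides $A+B$, and the pair $((A+B)/t,\lambda_lA)$ satisfies \eqref{pade} with $l+1$ in place of $l$. The claim follows by induction on $p$.

Now let $F=tW_{n-1,M}$. Comparing coefficients again,
\[F'\equiv f_0+\frac nM\,tf_1,\qquad nF-tF'\equiv(n-1)\,tf_0\pmod{t^{2m}} .\]
A pair $(A,B)$ in the kernel of \eqref{map} therefore satisfies
\[\big(A+(n-1)tB\big)f_0+\frac nM\,tAf_1\equiv0\pmod{t^{2m}} .\]
The constant term gives $A=tA_1$, and the linear term then gives $A_1+(n-1)B=tB_1$. Here $\deg A_1,\deg B_1<m-1$, and $B_1f_0+\frac nMA_1f_1\equiv0\pmod{t^{2m-2}}$. The claim with $l=0$ shows that $A_1=B_1=0$, so $A=B=0$.
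\end{proof}

\begin{lemma}\label{unequal}
No critical rule on $m\geq3$ actions whose $\phi_a$ are not all equal is $2m$-stable.
\end{lemma}
\begin{proof}
Suppose that one is. After relabeling and an affine substitution, $\phi_1=1$ and $\phi_2=0$. We look for a line of types along which \eqref{forms} is linear in $P$.

Regard $P$ as a polynomial in $\nu_3,\dots,\nu_m$. Choose a monomial $\nu_3^{\beta_3}\cdots\nu_m^{\beta_m}$ that occurs in it and has least total degree $\sigma$. Its coefficient is a nonzero form of degree $d-\sigma$ in $\nu_1,\nu_2$. Let $\rho(r)$ be the value of this form at $(r,1-r)$, and let $\delta=\deg\rho$. Since $\nu_1\cdots\nu_m$ divides $P$,
\[\sigma\geq m-2\geq1,\qquad 2\leq\delta\leq d-\sigma .\]
Put $N=n-\sigma$ and $M=N-\delta$. By \eqref{degrees},
\[4m\leq(2m-1)d\leq n-d\leq M\leq n-3 .\]

Consider the types $(s,N-s,\beta_3,\dots,\beta_m)$ for $0\leq s\leq N$, and write $e_j(s)$ for the value of $e_j$ there. Let $e_j^0(s)$ be the corresponding value for the rule $x_a(\tau)=\phi_a$. It is the coefficient of $t^j$ in $(1+t)^s\prod_{a\geq3}(1+\phi_at)^{\beta_a}$, and so is a polynomial in $s$ of degree $j$. For $1\leq j\leq2m$, equation \eqref{forms} gives
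\[\widehat U_j-L^j\Sigma^{n-j}\equiv jL^{j-1}P\,\Sigma^{n-d-j+1}\pmod{P^2}.\]
Take the coefficient of $\nu_3^{\beta_3}\cdots\nu_m^{\beta_m}$ and set $(\nu_1,\nu_2)=(r,1-r)$. Multiples of $P^2$ contribute nothing, because $2\sigma>\sigma$. By the minimality of $\sigma$ we obtain
\[\sum_{s=0}^N\binom Nsr^s(1-r)^{N-s}\big(e_j(s)-e_j^0(s)\big)=c\binom{n-1}{j-1}r^{j-1}\rho(r),\]
where $c=N!\,\beta_3!\cdots\beta_m!/(n-1)!$. Now apply Lemma \ref{dictionary}(a) with $N$ players. Since $\delta\geq2$ and $(N)_{\delta+j-1}=(N)_\delta(M)_{j-1}$, we find that $e_j(s)$ is given by a polynomial in $s$ with leading term
\[\gamma\binom{n-1}{j-1}\frac{s^{\delta+j-1}}{(M)_{j-1}},\]
where $\gamma\neq0$ does not depend on $j$.

Use these polynomials to define $F_s(t)=1+\sum_{j=1}^{2m}e_j(s)t^j$ for all real $s$. Then
\[\lim_{s\to\infty}\frac{F_s(t/s)}{\gamma s^{\delta-1}}=tW_{n-1,M}(t).\]
By \eqref{scaling} and Lemma \ref{hyper}, $\Delta(F_s)$ is a nonzero polynomial in $s$ of degree exactly
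\[2m(\delta-1)+m(m+1)=2m\delta+m(m-1).\]

By Lemma \ref{kernel}, this polynomial vanishes at $s=0,1,\dots,N$. At $s=0$ and $s=N$ only $m-1$ actions are used, so the kernel has dimension at least two and the zero is at least double. The number of zeros is therefore at least
\[N+3\geq2m(\delta+\sigma)-\sigma+3\geq2m\delta+(2m-1)(m-2)+3 .\]
The last number exceeds the degree by $(m-2)^2+1$, a contradiction.
\end{proof}

\section{The thresholds for stable independence}
We now combine the three cases and construct the matching examples.

\begin{proof}[Proof of Theorem \ref{nonlinear}]
If the response is nonlinear, then some function $f$ of the outcome gives a $k$-stable rule whose mean is not affine. Restrict it to a critical rule on $m$ actions. Lemmas \ref{two}, \ref{equal} and \ref{unequal}, together with \eqref{degrees}, give
\begin{equation}\label{constraints}
2\leq m\leq q,\qquad k\leq2m-1,\qquad km\leq n .
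\end{equation}
Hence $k\leq2q-1$ and $k(k+1)\leq2km\leq2n$.

For the converse, choose distinct $\phi_1,\dots,\phi_q\in(0,1)$ and put
\[\mu_\epsilon=L+\epsilon\,\nu_1\cdots\nu_k .\]
For $j\leq k$ the degree of $\mu_\epsilon^j$ is at most $k^2\leq n$. So $\mu_\epsilon^j=\EE_\nu U_j^\epsilon$ for a unique function $U_j^\epsilon$ on types, which depends continuously on $\epsilon$. It suffices to find a rule with $U_j=U_j^\epsilon$ for $j\leq k$.

If a type omits one of the actions $1,\dots,k$, then $U_j^\epsilon=U_j^0$ there by Lemma \ref{dictionary}(b), and we take $x_a=\phi_a$ for all $a$. At any other type we keep $x_a=\phi_a$ for $a>k$ and solve for $x_1,\dots,x_k$. Prescribing $U_1,\dots,U_k$ is the same as prescribing the power sums $\sum_a\tau_ax_a^j$ for $1\leq j\leq k$. Their Jacobian matrix at $x=\phi$ is $(j\tau_a\phi_a^{j-1})_{j,a\leq k}$, which is nonsingular. By the inverse function theorem, for small $\epsilon>0$ there is a solution near $\phi$ at every type. This gives a $k$-stable rule with values in $(0,1)$ and mean $\mu_\epsilon$.

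Each $C_i$ influences $E_i$, because the values are close to the distinct numbers $\phi_a$. If some $C_i$ failed to influence some other $E_j$, then by symmetry no player would influence another, and the mean would be affine. So the game has influence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (ii) implies (i). Assume (iii). The effects are exchangeable, so their joint law is determined by the law of their unordered list. Given the causes, this list has the same law as in the game $K(a,\tau)=K_a$, whose effects are independent and identically distributed. This proves (ii).

Assume (i). Choose $f$ so that the finitely many distinct laws in the game give it distinct expectations, and consider the resulting $k$-stable rule. The inequalities \eqref{constraints} have no solution if $k=n$, if $k=2q$, or if $k=2q-1$ and $n<q(2q-1)$. So $\mu$ is affine, and Lemma \ref{affine} gives (iii).

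For the example we adapt Pinkus's proof of the Hobby--Rice theorem \cite{pinkus}. Let $\ell=\min(n,2q-1)\geq3$. Put $h_2=n-\ell+1$ and $h_i=1$ for the other $i\in[\ell]$, so that $\sum h_i=n$. For $z$ on the unit sphere in $\mathbb R^\ell$, set $y_0=0$ and $y_i=z_1^2+\dots+z_i^2$. Let $H_z$ be the step function equal to $h_i\operatorname{sgn}z_i$ on $(y_{i-1},y_i)$. The map
\[z\longmapsto\Big(\int_0^1H_z(y)\,y^j\,dy\Big)_{0\leq j\leq\ell-2}\]
is continuous and odd, so it has a zero by the Borsuk--Ulam theorem. A nonzero step function orthogonal to all polynomials of degree at most $\ell-2$ changes sign at least $\ell-1$ times. At this zero, therefore, $y_0<\dots<y_\ell$ and the signs alternate. Putting $h_0=h_{\ell+1}=0$ and integrating, we get
\[\sum_{i=0}^\ell(-1)^i(h_i+h_{i+1})\,y_i^j=0\qquad(0\leq j\leq\ell-1).\]
Give $y_i$ the multiplicity $h_i+h_{i+1}$. The points of even index and the points of odd index then form two disjoint multisets $\mathcal A$ and $\mathcal B$ of $n$ numbers in $[0,1]$, with the same $e_1,\dots,e_{\ell-1}$.

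If $\ell$ is odd, both have the multiplicities $1,h_2+1,2,\dots,2$, with $(\ell+1)/2\leq q$ terms. If $\ell$ is even, then $\ell=n$. In that case $\mathcal A$ has the multiplicities $1,1,2,\dots,2$, with $\ell/2+1\leq q$ terms, and $\mathcal B$ has $2,\dots,2$. In both cases we can choose distinct $\phi_a\in[0,1]$ and a type $\tau^*$ at which the values $\phi_{C_i}$ form $\mathcal A$, and then choose the numbers $x_a(\tau^*)$ so that the values $X_i$ form $\mathcal B$. At all other types put $x_a(\tau)=\phi_a$.

This rule has the same $e_1,\dots,e_{\ell-1}$ as the rule $x_a=\phi_a$, so it is $(\ell-1)$-stable. The game it defines is not a reshuffle, so by symmetry each cause influences every other player's effect. Finally, since $n\geq3$, one of the types $(n-1,1,0,\dots,0)$ and $(1,n-1,0,\dots,0)$ differs from $\tau^*$. Comparing it with the neighboring unanimous type shows that each $C_i$ influences $E_i$.
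\end{proof}

In the tequila game, the law of an effect depends only on how many players match. For games of this kind the threshold does not grow with $q$.

\begin{corollary}\label{matching}
Suppose that $K_1=\dots=K_q$. If the effects are stably $\min(n,5)$-wise independent, then $K$ is constant.
\end{corollary}
\begin{proof}
Consider any rule obtained from the game, shifted so that all $\phi_a=0$. If $\mu$ were not affine, \eqref{degrees} would give $n>5$, and Lemma \ref{two} or Lemma \ref{equal} would give a contradiction. So $\mu=0$ and $e_1=e_2=0$ at every type. Hence $\sum_iX_i^2=e_1^2-2e_2=0$.
\end{proof}

\section{Conditioning on one cause}
In this section we prove Theorem \ref{screen}. If $K(a,\tau)=K_a$ always, then screening-off is clear. For the converse, consider any rule obtained from the game. Write $\EE^a$ for expectation when $C_1=a$ and the other causes have distribution $\nu$, and put $b_a=\EE^aX_2$. Stable screening-off gives the polynomial identities
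\begin{equation}\label{conditional}
\EE^a[X_1X_2]=b_a\,\EE^aX_1,\qquad\EE^a[X_2X_3]=b_a^2 .
\end{equation}
We show that they force $x_a(\tau)$ to depend on $a$ alone. They are preserved by adding a constant and by restricting the actions, so we take a counterexample with the least number $m\geq2$ of actions. Label the actions so that $\phi_1$ is a least frequent value in the list $\phi_1,\dots,\phi_m$, and normalize $\phi_1=0$.

The \emph{level} of a profile is $n-\tau_1$. The \emph{order} of a polynomial on the simplex is its order of vanishing at $\nu_1=1$, in the coordinates $\nu_2,\dots,\nu_m$. We repeatedly use the following observation. If a function $Y$ on profiles vanishes below level $s$, then $\EE^aY$ has order at least $s_a$, where $s_1=s$ and $s_a=s-1$ for $a\neq1$. Its coefficients in degree $s_a$ are the sums of $Y$ over the profiles with $C_1=a$ and a given type of level $s$.

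At a profile of level one, let $y$ be the value of the lone player and $u$ the value of the others. For $a=1$, the right sides of \eqref{conditional} have order at least two. Hence
\[u\big(y+(n-2)u\big)=0,\qquad u\Big(y+\frac{n-3}2u\Big)=0,\]
which gives $u=0$. In particular every $b_a$ has positive order. Put $\psi_1=0$, and for $a\neq1$ let $\psi_a$ be the value of a lone player choosing $a$ at level one. Put $Z_i=\psi_{C_i}$, and let $s\geq2$ be the least level at which the lists $X$ and $Z$ differ. From \eqref{conditional},
\begin{align*}
\EE^a[(X_1-Z_1)X_2]&=b_a\,\EE^a[X_1-Z_1],\\
\EE^a[X_2X_3-Z_2Z_3]&=(b_a+\EE^aZ_2)\,\EE^a[X_2-Z_2].
\end{align*}
Both right sides have order greater than $s_a$.

Fix a profile of level $s$ at which $I=\{i:X_i\neq Z_i\}$ is nonempty, and put $p=\sum X_i$ and $p'=\sum Z_i$. The first identity gives $(X_i-Z_i)(p-X_i)=0$ for every $i$. The second says that $X$ and $Z$ have the same $e_2$ after any one player is deleted. Summing over the deleted player and using $n\geq3$, we see that the full lists have the same $e_2$. Subtracting, we find
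\[X_i(p-X_i)=Z_i(p'-Z_i)\qquad\text{for every }i.\]
So $X_i=p$ and $Z_i\in\{0,p'\}$ for $i\in I$. If $p=p'$, then $Z_i=0\neq p$ on $I$ and $p-p'=|I|p\neq0$, which is absurd. Thus $p\neq p'$, and $X_i=Z_i=0$ for $i\notin I$. If $|I|\geq2$, then $p=|I|p$ gives $p=0$. Then $Z_i=p'\neq0$ on $I$ and $p'=|I|p'$, which is again absurd. We conclude that $I$ consists of one player, who is therefore alone in his or her action, and that $X_i=Z_i=0$ for everyone else. We now split the argument into two cases.

In the first case, $m=2$. Since $s\geq2$, the player in $I$ chooses action $1$, so $s=n-1$ and $\psi_2=0$. With $r=\nu_2$, we compute
\[\EE^2X_1=\phi_2r^{n-1},\qquad b_2=p\,r^{n-2}(1-r)+\phi_2r^{n-1},\]
where $p\neq0$. For $a=2$, both left sides of \eqref{conditional} equal $\phi_2^2r^{n-1}$. So $b_2(b_2-\phi_2r^{n-1})=0$, although neither factor is the zero polynomial.

In the second case, $m\geq3$. By minimality, $x_a(\tau)=\phi_a$ at every type that omits an action. Hence $\psi=\phi$, and our profile uses every action. If the $\phi_a$ were not all equal, our labeling would make at least two of them nonzero. This is impossible, since $Z_i=0$ outside $I$. So $Z=0$, and $X$ vanishes below level $s$.

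Now \eqref{conditional} with $a=1$ shows that $\EE^1e_2$ has order at least $2s$. Thus $e_2=0$ at all types of level less than $2s$ with $\tau_1\geq1$. When $\tau_1=0$ we have $e_2=0$ by minimality. It follows that
\[\sum_a\nu_ab_a^2=\EE_\nu[X_2X_3]=\EE_\nu U_2\]
has order at least $2s$. However, some player outside $I$ chooses an action $a\neq1$. For this $a$, the type of our profile gives $b_a$ a nonzero coefficient in degree $s-1$. So $\nu_ab_a^2$ has order $2s-1$. All the summands are nonnegative on the simplex, so they cannot cancel. This contradiction proves Theorem \ref{screen}. \qed

\section{Applications of these Results}
In \cite{molitor}, the model is proposed for cheater organisms, workplaces and commuting. We close by describing what our theorems say in such settings. They concern exact independence, and give no lower bound on the size of the dependence.

First consider a game in $\GST_n$ played with a coin of bias $r$. By Theorem \ref{screen}, one of the identities \eqref{conditional} fails, and each has degree at most $2n-2$ in $r$. So the game keeps its screening-off property for at most $2n-2$ values of $r\in(0,1)$. The same holds for every two-action game with $n\geq3$ in which one player influences another. Although $\GST_n$ is large, every point of it is tuned to the coin.

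Next suppose that $n\geq4$ commuters each drive with probability $r$ and otherwise take the bus, and that $E_i$ records whether commuter $i$ is on time. Unless the game is a reshuffle, any four of these effects are dependent for all but at most $4n$ values of $r$. This follows from Theorem \ref{main}, since the identities \eqref{stable} with $j\leq4$ have degree at most $4n$. No assumption is needed on how delays vary with crowding.

Finally, suppose that a population has $q$ genotypes, with frequencies $\nu_a(t)>0$ proportional to $\nu_a(0)\exp(w_at)$, and that it forms random groups of $n\geq2q$ organisms. If $w_2-w_1,\dots,w_q-w_1$ are linearly independent over $\mathbb Q$, then no arc of this trajectory lies in an algebraic hypersurface. So if the fates of $2q$ members of a group are independent throughout some interval of time, the game is a reshuffle. When a fate depends only on how many members of the group share the organism's genotype, Corollary \ref{matching} shows that $\min(n,5)$ members are enough, whatever the number of genotypes.

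\end{document}
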